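# A Short Proof of Information-Theoretic Privacy for SCALR

Claude

*Autonomous unpublished manuscript*

***Abstract*— SCALR, introduced by Lu, Sami, and Güler, lets $N$ users train a logistic regression model on Lagrange coded data with online communication linear in $N$. Its main theorem states that any set of at most $T$ honest-but-curious users learns nothing about the other users' data beyond the final model. The published proof is a long sequence of entropy bounds, derived separately for each stage of the protocol. We give a proof that computes no entropies. When the honest data is changed without changing the final model, we shift the random masks by exactly the change in the values that they hide, using polynomials that vanish at the adversaries' evaluation points. This shift is a bijection on the randomness, and it leaves every message seen by the adversaries unchanged. As in the original analysis, we assume that the recovery threshold is met and that the model is updated by exact finite field arithmetic, without the optional truncation step.**

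***Index Terms*— Privacy-preserving distributed learning, Lagrange coded computing, secret sharing, information-theoretic privacy.**

## I. Introduction

Training data is often spread over many owners who cannot disclose it to one another. Privacy-preserving coded computing allows them to train a joint model by computing on randomized encodings of their data. Its basic tools are Shamir's secret sharing [1] and Lagrange coded computing [2], which were combined for logistic regression in the COPML framework [3].

SCALR [4] reduces the online communication of COPML from quadratic to linear in the number of users. The users distribute encodings of random masks before training, and broadcast only masked quantities during training. The main result of [4], its Theorem 1, is that up to $T$ colluding honest-but-curious users gain no information about the other datasets beyond the final model.

The difficulty in proving this is that the messages are correlated. The mask of the model is distributed in two different encodings, and the secret shares of the model accumulate randomness from all earlier rounds. Moreover, the final model, on which one conditions, depends on both the data and the random initialization. The proof in [4] splits the mutual information into $2J+3$ terms, where $J$ is the number of rounds, and bounds each type of term by entropy calculations. These occupy equations (41)–(122) of that paper.

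In this work we avoid these correlations by comparing two executions. We take two inputs that the adversaries should be unable to distinguish, and match the random choices for one with those for the other so that the adversaries see identical messages. Our contributions are as follows:

- We prove [4, Theorem 1] in the setting in which it is proved there: honest-but-curious adversaries, exact finite field updates, and enough surviving users to decode. The proof consists of one explicit change of variables and four short checks.
- The argument needs only polynomial interpolation and the fact that a bijection preserves the uniform distribution. It invokes no privacy result for secret sharing, Lagrange coding, or protocol composition.
- The same argument treats all coalition sizes up to $T$ at once. It also covers the shares exchanged to decode the final model, which are not among the messages listed in the decomposition [4, (43)].

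## II. Related Work

*Coded private learning* with information-theoretic guarantees is developed in [2], [3], [4], and in the related PICO framework [5]. We consider only SCALR. The only earlier proof of its privacy theorem that we know of is the entropy calculation in [4, Appendix B].

*Secure multi-party computing* on Shamir shares goes back to [6], and opening values under precomputed masks goes back to Beaver [7]. Privacy is usually proved by constructing a simulator, as in [8]. An alternative is to compare two executions with the same adversarial inputs and the same output. This formulation, called input independence, is studied by Haagh *et al.* [9], and it is the one we use.

*Shifting a sharing* by a vector that changes the secret but not the adversaries' shares is a classical way to prove privacy of linear secret sharing [10], [11]. We claim no novelty for this device. The closest argument we know is that of Kim, Pham, Kruglik, and Kiah [12, Sec. V], for a different protocol. They describe the conditional distribution of the preprocessed masks, couple a real and a simulated execution gate by gate, and then correct the output shares. Our identity (21) is the analogue of their invariant. What we add is a single shift for the whole of SCALR, written in closed form, which moves the Shamir shares and the Lagrange encodings together. It requires no simulator and no analysis of the masks conditioned on the adversaries' shares.

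## III. System Model

There are $N$ users, and all arithmetic is in a finite field $\mathbb F_q$. User $i$ holds a dataset $D_i=(\overline{\mathbf X}_i,\mathbf y_i)$, consisting of a feature matrix with $d$ columns and a label vector. The dimensions are public, and the joint distribution of $D=(D_1,\dots,D_N)$ is arbitrary. The rows of $\overline{\mathbf X}_i$ are split into $K\ge1$ equal blocks $\mathbf X_{i1},\dots,\mathbf X_{iK}$. We write $\mathbf X_k$ for the vertical stack of $\mathbf X_{1k},\dots,\mathbf X_{Nk}$, and $\mathbf X,\mathbf y$ for the pooled features and labels.

Starting from a random $\mathbf w^{(0)}\in\mathbb F_q^d$, the users wish to carry out the updates

$$\mathbf w^{(t+1)}=\kappa_t\mathbf w^{(t)}-f_t(\mathbf X,\mathbf w^{(t)})+\nu_t\mathbf X^\top\mathbf y \tag{1}$$

for $t=0,\dots,J-1$, where

$$f_t(\mathbf X,\mathbf w)=\sum_{n=0}^{r}\theta_{t,n}\,\mathbf X^\top(\mathbf X\mathbf w)^{n}. \tag{2}$$

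Powers are taken entrywise, and $\kappa_t,\nu_t,\theta_{t,n}$ are arbitrary public scalars. The rescaled gradient descent for which privacy is proved in [4, (37)–(40)] has this form. Its final rescaling by a public constant is one-to-one, so it does not affect conditioning on $\mathbf w^{(J)}$.

At most $S$ users drop out in each training round, and we assume the recovery threshold of [4],

$$N-S\ge(2r+1)(K+T-1)+1. \tag{3}$$

In particular, $N>T$. As in [4], dropouts occur only in the online phases of the training rounds. The dropout pattern is public, and is independent of the data and of the users' randomness.

### A. Threat Model

The adversaries form a fixed set $\mathcal T\subseteq[N]$ with $|\mathcal T|\le T$. They follow the protocol and pool all that they see. The honest users form the nonempty set $\mathcal H=[N]\setminus\mathcal T$. Point-to-point messages are private, and broadcasts are seen by everyone.

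### B. Information-Theoretic Privacy

Let $\mathcal M_{\mathcal T}$ be the collection of messages received or generated by the adversaries, and let $D_{\mathcal T},D_{\mathcal H}$ be the datasets of the two groups. The requirement is

$$I\big(D_{\mathcal H};\mathcal M_{\mathcal T}\mid D_{\mathcal T},\mathbf w^{(J)}\big)=0. \tag{4}$$

## IV. The SCALR Framework

We restate the protocol of [4], describing each sharing by its polynomial. The users agree on distinct points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_{K+T}\in\mathbb F_q$, and on distinct nonzero points $\gamma_1,\dots,\gamma_N\in\mathbb F_q$. Let $\ell_1,\dots,\ell_{K+T}$ be the Lagrange basis for the points $\beta_1,\dots,\beta_{K+T}$. Two kinds of polynomials are used, with vector or matrix coefficients:

- A *Shamir polynomial* has degree at most $T$. The share of user $j$ is its value at $\gamma_j$.
- A *Lagrange polynomial* has degree at most $K+T-1$. The share of user $j$ is its value at $\alpha_j$.

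To *deal* a polynomial is to send each user its share. Apart from one constraint in Stage 4, all dealt polynomials are uniformly random and independent, and they are independent of the data.

**Stage 1: Dataset Encoding.** *(Offline):* Each user $i$ deals a Lagrange polynomial $\phi_i$. *(Online):* It broadcasts

$$\hat{\mathbf X}_{ik}=\mathbf X_{ik}-\phi_i(\beta_k),\qquad k\in[K]. \tag{5}$$

Let $\phi$ be the vertical stack, over $i\in[N]$, of the polynomials $\phi_i+\sum_{k\in[K]}\hat{\mathbf X}_{ik}\ell_k$. Then $\phi(\beta_k)=\mathbf X_k$ for $k\in[K]$. User $j$ computes its coded dataset $\phi(\alpha_j)$ from its shares and the broadcasts.

**Stage 2: Label Secret Sharing.** *(Offline):* Each user $i$ deals a Shamir polynomial $a_i$. *(Online):* It broadcasts

$$\hat{\mathbf a}_i=\overline{\mathbf X}_i^\top\mathbf y_i-a_i(0). \tag{6}$$

The users now hold shares of $A=\sum_i(\hat{\mathbf a}_i+a_i)$, and $A(0)=\mathbf X^\top\mathbf y$.

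**Stage 3: Model Initialization.** Each user $i$ deals a Shamir polynomial $m_i$, so the users hold shares of

$$W^{(0)}=\sum_{i\in[N]}m_i. \tag{7}$$

In every round, the model is the constant term $\mathbf w^{(t)}=W^{(t)}(0)$ of a shared Shamir polynomial $W^{(t)}$. Stages 4 and 5 are repeated for $t=0,\dots,J-1$.

**Stage 4: Model Encoding.** *(Offline):* Each user $i$ deals a Shamir polynomial $\rho_i^{(t)}$ and a Lagrange polynomial $\psi_i^{(t)}$. The pair is uniform subject to

$$\psi_i^{(t)}(\beta_k)=\rho_i^{(t)}(0),\qquad k\in[K]. \tag{8}$$

*(Online):* The users broadcast their shares of

$$P^{(t)}=W^{(t)}-\sum_{i\in[N]}\rho_i^{(t)}, \tag{9}$$

and interpolate its constant term

$$\hat{\mathbf w}^{(t)}=\mathbf w^{(t)}-\sum_{i\in[N]}\rho_i^{(t)}(0). \tag{10}$$

Let $\psi^{(t)}=\hat{\mathbf w}^{(t)}\sum_{k\in[K]}\ell_k+\sum_i\psi_i^{(t)}$. By (8), $\psi^{(t)}(\beta_k)=\mathbf w^{(t)}$ for $k\in[K]$. User $j$ computes its coded model $\psi^{(t)}(\alpha_j)$ from its shares and $\hat{\mathbf w}^{(t)}$.

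**Stage 5: Gradient Computing and Model Update.** *(Offline):* Each user $i$ deals a Shamir polynomial $u_i^{(t)}$. *(Online):* It computes $\mathbf g_i^{(t)}=f_t\big(\phi(\alpha_i),\psi^{(t)}(\alpha_i)\big)$ and broadcasts

$$\hat{\mathbf u}_i^{(t)}=\mathbf g_i^{(t)}-u_i^{(t)}(0). \tag{11}$$

The dropout pattern determines a common set $\mathcal I_t$ of at least $(2r+1)(K+T-1)+1$ surviving users. Each user then computes its share of

$$W^{(t+1)}=\kappa_tW^{(t)}-\sum_{i\in\mathcal I_t}\lambda_i^{(t)}\big(\hat{\mathbf u}_i^{(t)}+u_i^{(t)}\big)+\nu_tA, \tag{12}$$

where the public decoding weights are

$$\lambda_i^{(t)}=\sum_{k\in[K]}\ \prod_{l\in\mathcal I_t\setminus\{i\}}\frac{\beta_k-\alpha_l}{\alpha_i-\alpha_l}. \tag{13}$$

**Final Model.** The users broadcast their shares of $W^{(J)}$ and interpolate $\mathbf w^{(J)}$.

We call the collection of all dealt polynomials the *tape*. Appendix B verifies that, for every tape, the models $\mathbf w^{(t)}$ obey (1).

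## V. Theoretical Analysis

### A. Privacy

We take $\mathcal M_{\mathcal T}$ to consist of the dropout pattern together with:

1. the shares dealt to the users in $\mathcal T$;
2. all masked values $\hat{\mathbf X}_{ik},\hat{\mathbf a}_i,\hat{\mathbf w}^{(t)},\hat{\mathbf u}_i^{(t)}$, including those that dropped users would have sent;
3. the polynomials dealt by the users in $\mathcal T$;
4. the entire opened polynomials $P^{(0)},\dots,P^{(J-1)}$ and $W^{(J)}$.

Everything that the adversaries receive or generate is a function of these items and $D_{\mathcal T}$. It therefore suffices to prove (4) for this $\mathcal M_{\mathcal T}$.

*Theorem 1 (Information-theoretic privacy [4, Theorem 1]):* Consider SCALR in the model of Section III, with the exact update (12) and the recovery threshold (3). For every distribution of the datasets and every set $\mathcal T$ of at most $T$ honest-but-curious users,

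$$I\big(D_{\mathcal H};\mathcal M_{\mathcal T}\mid D_{\mathcal T},\mathbf w^{(J)}\big)=0.$$

More precisely, the distribution of $\mathcal M_{\mathcal T}$ given $(D,\mathbf w^{(0)})$ depends only on $(D_{\mathcal T},\mathbf w^{(J)})$.

*Proof:* See Appendix A. □

*Remark 1:* The intermediate models are functions of $(D,\mathbf w^{(0)})$. The second statement therefore shows that they too are hidden, beyond what follows from $D_{\mathcal T}$ and $\mathbf w^{(J)}$.

### B. Scope of the Guarantee

The field only needs to be large enough to contain the evaluation points. A larger field is needed to read (1) as integer arithmetic without wrap-around, but this plays no role in privacy.

As a practical alternative to exact updates, [4] also describes an update based on the truncation protocol of [13]. That variant lies outside the proof in [4], and outside ours. For the truncation step, [3] claims only statistical privacy.

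## VI. Conclusion and Future Work

The privacy of SCALR with exact updates, against at most $T$ honest-but-curious users, follows from a symmetry of its randomness. Any change of the honest data and the initial model that preserves the final model can be absorbed into the masks without altering a message seen by the adversaries. A natural next step is a quantitative version of this argument for truncated updates, where masks are drawn from bounded ranges and a shift preserves their distribution only approximately.

## Appendix A: Information-Theoretic Privacy

*Proof of Theorem 1:* The dropout pattern is independent of the data and the tape, so we may fix it. Call a pair $(D,\mathbf w^{(0)})$ an *instance*. By (1), the instance determines every model $\mathbf w^{(t)}$. Given the instance, the tape is uniform on the set of tapes with $\sum_i m_i(0)=\mathbf w^{(0)}$, which we call the tapes of that instance.

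Take two instances with the same $D_{\mathcal T}$ and the same $\mathbf w^{(J)}$. We construct a bijection between their tapes that preserves $\mathcal M_{\mathcal T}$. The two instances then give $\mathcal M_{\mathcal T}$ the same distribution, which is the second statement of the theorem. That statement makes

$$(D,\mathbf w^{(0)})\;-\;(D_{\mathcal T},\mathbf w^{(J)})\;-\;\mathcal M_{\mathcal T}$$

a Markov chain, which implies the first.

**The shift.** Define the scalar polynomials

$$e(z)=\prod_{j\in\mathcal T}\Big(1-\frac z{\gamma_j}\Big),\qquad e_k(z)=\prod_{l\in[K]\setminus\{k\}}\frac{z-\beta_l}{\beta_k-\beta_l}\ \prod_{j\in\mathcal T}\frac{z-\alpha_j}{\beta_k-\alpha_j} \tag{14}$$

for $k\in[K]$. Since $|\mathcal T|\le T$, $e$ is a Shamir polynomial and each $e_k$ is a Lagrange polynomial. All of their shares at users in $\mathcal T$ are zero. Moreover, $e(0)=1$, and for $l\in[K]$ the value $e_k(\beta_l)$ is $1$ if $l=k$ and $0$ otherwise.

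For any quantity $Q$, write $\Delta Q$ for its value in the second execution minus its value in the first. Fix an honest user $h$. Given a tape of the first instance, define a tape of the second by

$$\Delta\phi_i=\sum_{k\in[K]}\Delta\mathbf X_{ik}\;e_k, \tag{15}$$

$$\Delta a_i=\Delta\big(\overline{\mathbf X}_i^\top\mathbf y_i\big)\;e, \tag{16}$$

$$\Delta m_h=\Delta\mathbf w^{(0)}\;e, \tag{17}$$

$$\Delta\rho_h^{(t)}=\Delta\mathbf w^{(t)}\;e,\qquad \Delta\psi_h^{(t)}=\Delta\mathbf w^{(t)}\sum_{k\in[K]}e_k, \tag{18}$$

$$\Delta u_i^{(t)}=\Delta\mathbf g_i^{(t)}\;e, \tag{19}$$

for all $i\in[N]$ and $0\le t<J$, leaving the remaining polynomials unchanged.

**The shift is a bijection.** Equations (15)–(18) add polynomials that depend only on the two instances. They respect the degree bounds and the constraint (8), and they move $\sum_i m_i(0)$ to the second initial model.

By (5) and (10), the polynomials $\phi$ and $\psi^{(t)}$, and hence all $\mathbf g_i^{(t)}$, are determined by the instance and the polynomials dealt in Stages 1 and 4. So (19) is well defined once (15)–(18) have been applied, and it translates the $u_i^{(t)}$ by amounts that depend only on the other polynomials. The map can therefore be inverted by first undoing (15)–(18) and then undoing (19).

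**The shift preserves $\mathcal M_{\mathcal T}$.** We check the four items of Section V-A in order.

*1) Shares.* The shares of $e$ and $e_k$ at users in $\mathcal T$ are zero, so the shares dealt to the adversaries do not change.

*2) Masked values.* Each mask moves by the same amount as the value that it hides:

$$\begin{aligned}\Delta\phi_i(\beta_k)&=\Delta\mathbf X_{ik}, & \Delta a_i(0)&=\Delta\big(\overline{\mathbf X}_i^\top\mathbf y_i\big),\\ \textstyle\sum_i\Delta\rho_i^{(t)}(0)&=\Delta\mathbf w^{(t)}, & \Delta u_i^{(t)}(0)&=\Delta\mathbf g_i^{(t)}.\end{aligned} \tag{20}$$

Hence the masked values (5), (6), (10), and (11) do not change.

*3) The adversaries' polynomials.* Let $j\in\mathcal T$. Since $\Delta D_j=0$ and $j\ne h$, equations (15)–(18) do not alter the polynomials of user $j$. This user computes $\mathbf g_j^{(t)}$ from its shares and the masked values, which are unchanged by 1) and 2). Thus $\Delta\mathbf g_j^{(t)}=0$, and (19) does not alter $u_j^{(t)}$ either.

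*4) Opened polynomials.* By (7) and (12), $W^{(t)}$ is a linear combination, with public scalar coefficients, of masked values and dealt Shamir polynomials. The former do not change, and each of the latter changes by a constant vector times $e$. So $\Delta W^{(t)}$ is a constant vector times $e$. Evaluating at $0$ identifies the vector:

$$\Delta W^{(t)}=\Delta\mathbf w^{(t)}\;e,\qquad 0\le t\le J. \tag{21}$$

For $t<J$, this gives $\Delta P^{(t)}=\Delta W^{(t)}-\Delta\rho_h^{(t)}=0$ by (9) and (18). For $t=J$, it gives $\Delta W^{(J)}=0$, because the two instances have the same final model. □

## Appendix B: Correctness

We show that (1) holds for every tape. The polynomial $F(z)=f_t\big(\phi(z),\psi^{(t)}(z)\big)$ has degree at most $(2r+1)(K+T-1)<|\mathcal I_t|$. It satisfies $F(\alpha_i)=\mathbf g_i^{(t)}$, and $F(\beta_k)=f_t(\mathbf X_k,\mathbf w^{(t)})$ for $k\in[K]$. Lagrange interpolation with the weights (13) gives

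$$\sum_{i\in\mathcal I_t}\lambda_i^{(t)}\mathbf g_i^{(t)}=\sum_{k\in[K]}f_t(\mathbf X_k,\mathbf w^{(t)})=f_t(\mathbf X,\mathbf w^{(t)}), \tag{22}$$

where the last equality holds because (2) is a sum over the rows of $\mathbf X$. Evaluating (12) at $0$, and using (11), (22), and $A(0)=\mathbf X^\top\mathbf y$, yields (1). □
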